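# Exact Worst-Case Convergence Orders for Tailored Finite Point Operator Networks on Planar Quadrilateral Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

The physics-informed tailored finite point operator network (PI-TFPONet) of Du et al. expands the solution of an interface problem in local exponentials and is trained on jumps alone. Its error estimates contain the training loss, whose smallest value is not estimated. We determine what perfect training achieves for planar reaction–diffusion problems with piecewise constant reaction and source terms and piecewise smooth solutions.

Take $m\ge3$ exponentials with fixed directions, fixed loss weights, and more than $m/2$ symmetric collocation points per edge. Over regular quadrilateral meshes, the worst-case order of the loss minimizer in the broken $H^1$ norm is exactly $\lfloor (m-3)/2\rfloor$, although the trial space approximates to one order higher. Convergence on all such meshes therefore needs five exponentials, and second order needs seven. The four exponentials of PI-TFPONet give first order on Cartesian grids. However, moving the vertices by an arbitrarily small fixed fraction of the mesh size can destroy even $L^2$ convergence.

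## 1 Introduction

Operator networks approximate the map from the data of a differential equation to its solution (Lu et al. 2021). Interface problems are difficult for them because the solution and its flux may jump (Wu et al. 2024). Du et al. (2024) let the network predict the coefficients of exact local solutions on the cells of a mesh. Their loss then contains only the mismatches between cells and the boundary and interface conditions.

For this method they state error bounds of the form $Ch^2+C\sqrt{\mathcal L}$, where $h$ is the mesh size and $\mathcal L$ is the loss. They conclude that it converges when the mesh is refined and the loss is minimized. The proofs are written in one dimension, where some choice of coefficients makes the loss zero. In two dimensions they use four exponentials on quadrilateral cells, and the loss need not vanish for any choice of coefficients.

We ask how accurate the exact minimizer is in two dimensions, and how much it improves when exponentials are added.

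### 1.1 Contributions

We consider piecewise constant reaction and source terms and piecewise smooth solutions. We use $m\ge 3$ fixed directions and put $p=\lfloor (m-1)/2\rfloor$. Unless stated otherwise, the weights are fixed and each edge has more than $m/2$ symmetric collocation points.

- **Exact order.** The trial space approximates to order $p$ in the broken $H^1$ norm, but the worst-case order of the minimizer is exactly $p-1$. This holds for every set of directions. The worst case occurs on nearly square rectangular grids, possibly rotated, for every solution whose restriction to one subdomain avoids a finite-dimensional space.
- **The exceptional bases.** The order exceeds $p-1$ on all regular axis-parallel rectangular grids if and only if $4$ divides $m$ and the product of the directions, as complex numbers, is not $1$. The basis of Du et al. is such an exception, which is consistent with their experiments on Cartesian grids.
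- **Nonconvergence.** For their basis the minimizers can fail to converge to the solution in $L^2$. This happens on a diagonal square grid with any number of symmetric collocation points. With two or more points it also happens on arbitrarily small perturbations of the Cartesian grid, even if the flux jumps are rescaled by $h$.

### 1.2 Related Works

**Tailored bases.** The local exponentials come from the tailored finite point method (Han, Huang, and Kellogg 2008; Huang 2009). Xiao et al. (2026) use such bases for operator learning on varying domains. As $h\to0$, the four exponentials span the rotated bilinear space of Rannacher and Turek (1992).

**Least-squares Trefftz methods.** Minimizing jumps over local solutions is the least-squares Trefftz method. For the Helmholtz equation, Stojek (1998) penalizes jumps of the normal derivative, and Monk and Wang (1999) penalize jumps of the full gradient. Hiptmair, Moiola, and Perugia (2016, Section 2.1) survey the resulting upper bounds, and our Theorem 1 is a collocation estimate of that kind. We know of no earlier matching lower bound for the minimizer. We borrow Taylor matching by plane waves from Cessenat and Després (1998), and their rescaling to harmonic polynomials from Gittelson, Hiptmair, and Perugia (2009).

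**Periodic test meshes.** Arnold, Boffi, and Falk (2002) use periodic quadrilateral meshes to show that certain finite element spaces lose approximation order. In our examples the space keeps its order and the minimization loses it. Our tools are related to the patch test (Strang and Fix 1973) and to dispersion analysis (Gittelson and Hiptmair 2014).

## 2 Preliminary

### 2.1 Interface Problems

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, divided by $\Gamma$ into Lipschitz polygons $\Omega_1,\dots,\Omega_N$. We study

$$
\begin{cases}
-\Delta u+cu=f &\text{in }\Omega\setminus\Gamma,\\
[u]=g_D,\quad [\partial_\nu u]=g_N&\text{on }\Gamma,\\
u=g_B&\text{on }\partial\Omega .
\end{cases}\tag{1}
$$

Here $\nu$ is a unit normal and $[\cdot]$ is the jump in its direction. The functions $c=\mu^2>0$ and $f$ are constant on each $\Omega_i$, so freezing them on cells causes no error. Subtracting $f/c$ from the solution and from all trial functions changes only $g_D$ and $g_B$. We therefore take $f=0$.

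A family of meshes is *regular* if the following hold:

- the cells are convex quadrilaterals that meet edge to edge, each within one subdomain;
- all edge lengths are comparable to $h$;
- all angles stay away from $0$ and $\pi$.

All mesh families below are regular. We write $\|v\|_1^*=(\sum_K\|v\|_{H^1(K)}^2)^{1/2}$ for the broken $H^1$ norm.

### 2.2 Prior Physical Information

Fix $m\ge3$ distinct unit vectors $\omega_1,\dots,\omega_m$, independent of the cell and of $h$. On each cell the local space is

$$
V=\operatorname{span}\{e^{\mu\,\omega_s\cdot\mathbf x}:1\le s\le m\},\qquad \mathbf x=(x,y).
$$

Regarding the directions as complex numbers, put

$$
p=\Big\lfloor\frac{m-1}2\Big\rfloor,\qquad \Pi=\omega_1\cdots\omega_m .
$$

The *standard basis* is that of Du et al., namely $e^{\pm\mu x},e^{\pm\mu y}$. It has $m=4$, $p=1$ and $\Pi=-1$. Its span satisfies $v_{xy}=0$, so it cannot approximate in the broken $H^2$ norm unless $u_{xy}=0$. For this reason we work with weaker norms.

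## 3 Methods

**Trial functions.** The space $V_h$ consists of the functions that belong to $V$ on every cell. Any network that predicts the local coefficients has its output in $V_h$.

**Loss function.** Fix $n$ distinct nodes $t_1,\dots,t_n\in[-\frac12,\frac12]$, symmetric about $0$, and map them affinely to each edge. Let $X^B$, $X^J$ and $X^C$ collect the points on boundary edges, interface edges and the remaining edges. With fixed positive weights, the loss of Du et al. is

$$
\begin{aligned}
\mathcal L(v)={}&\gamma_C\sum_{X^C}\big([v]^2+[\partial_\nu v]^2\big)+\gamma_B\sum_{X^B}(v-g_B)^2\\
&+\gamma_J\sum_{X^J}\big(([v]-g_D)^2+([\partial_\nu v]-g_N)^2\big).
\end{aligned}\tag{2}
$$

We denote by $u_h$ any minimizer of $\mathcal L$ over $V_h$. With zero data, (2) is the square of a seminorm $\|\cdot\|_{\mathcal L}$, and $\mathcal L(v)=\|v-u\|_{\mathcal L}^2$.

**Mesh patterns.** A *pattern* $\mathcal P$ is a doubly periodic quadrilateral mesh of the plane. Fix an open disc $D$ with $\overline D\subset\Omega_1$. The meshes *follow* $\mathcal P$ if their cells meeting $D$ are those of $h\mathcal P$. We use three patterns.

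- $\mathcal P_{\rm rec}(\ell_1,\ell_2,k)$ is the axis-parallel grid with alternating column widths $\ell_1,\ell_2$ and row height $k$.
- $\mathcal P_{\rm diag}$ is the unit square grid rotated by $45^\circ$.
- $\mathcal P_\delta$, for $0<\delta\le\frac18$, is the unit square grid with the vertex $(i,j)$ moved to $(i+(-1)^j\delta,\ j+(-1)^i\delta)$.

## 4 Theoretical Results

Complete proofs are in the Appendix.

### 4.1 Exact Convergence Order of the Minimizer

**Theorem 1.** *Let $n>m/2$ and $U=\max_i\|u\|_{C^{p+3}(\overline\Omega_i)}<\infty$. For small $h$, every $v\in V_h$ satisfies*

$$
\|v-u\|_1^*\le Ch^pU+C\sqrt{\mathcal L(v)}.\tag{3}
$$

*Moreover,*

$$
\inf_{v\in V_h}\|v-u\|_1^*\le Ch^pU,\qquad
\|u_h-u\|_1^*+\sqrt{\mathcal L(u_h)}\le Ch^{p-1}U .
$$

*The constant is independent of $h$, $u$ and $v$, but may depend on $c$.*

Our main result shows that the minimizer does lose this power of $h$.

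**Theorem 2.** *Let $n>m/2$, and assume that $4\nmid m$ or $\Pi=1$. There are triples $(\ell_1,\ell_2,k)$ arbitrarily close to $(1,1,1)$ with the following property. For each value of $c$ on $\Omega_1$ there is a finite-dimensional space $\mathcal E$ such that, if the meshes follow $\mathcal P_{\rm rec}(\ell_1,\ell_2,k)$ and $u|_D\notin\mathcal E$, then*

$$
\liminf_{h\to0}h^{1-p}\|u_h-u\|_1^*>0.\tag{4}
$$

*If also $U<\infty$, there is $\eta>0$ such that, for small $h$, every $v\in V_h$ with $\mathcal L(v)\le(1+\eta)\mathcal L(u_h)$ satisfies*

$$
\|v-u\|_1^*\asymp\sqrt{\mathcal L(v)}\asymp h^{p-1}.
$$

**Proof sketch.** The first Taylor term of $u$ missing from $V$ creates flux jumps of size $h^p$. Some periodic piecewise harmonic polynomials have nonzero gradient but no flux jump. Adding one of them, with a slowly varying amplitude and gradient of size $h^{p-1}$, changes all jumps by only $O(h^p)$. This lowers the loss at leading order unless $u$ satisfies an additional differential equation. The main work is to show that this equation is nontrivial for every $p$.

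Rotating the axes by $\theta$ leaves (1) and (2) unchanged and multiplies $\Pi$ by $e^{-im\theta}$. Thus $\Pi=1$ in suitable coordinates. Together with Example 1 below, this gives the exact order.

**Corollary 1.** *For any $m\ge3$ directions and any $n>m/2$ symmetric nodes, the largest $s$ such that $\|u_h-u\|_1^*=O(h^s)$ for all problems (1) with piecewise smooth solutions and all regular mesh families is $s=\lfloor(m-3)/2\rfloor$.*

| Exponentials per cell | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| Guaranteed approximation order | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 |
| Worst-case order of the minimizer | 0 | 0 | 1 | 1 | 2 | 2 | 3 | 3 |

The assumption on $m$ and $\Pi$ in Theorem 2 cannot be removed.

**Theorem 3.** *Let $4\mid m$, $\Pi\ne1$, $n>m/2$ and $U<\infty$. On regular meshes of axis-parallel rectangles, $\|u_h-u\|_1^*\le Ch^{p-1/2}U$ for small $h$. The bound improves to $Ch^pU$ if $\Gamma$ is empty or the basis is standard.*

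### 4.2 Nonconvergence of the Standard Basis

For the standard basis, the failure is already visible in $L^2$.

**Theorem 4.** *For the standard basis, $\liminf_{h\to0}\|u_h-u\|_{L^2(D)}>0$ in each of the following cases, where $c$ denotes the value on $\Omega_1$.*

*(a) The meshes follow $\mathcal P_{\rm diag}$, $n\ge1$, $c\ne2$, and $u_{xxyy}\not\equiv0$ on $D$.*

*(b) The meshes follow $\mathcal P_\delta$, $n\ge2$, $c$ lies outside a finite set depending on $\delta$ and the nodes, and $u|_D$ lies outside a finite-dimensional space.*

*(c) The meshes follow $\mathcal P_\delta$, $n\ge2$, and the squared flux terms in (2) are multiplied by $\beta_h>0$, where $\beta_h\to0$ and $h^2/\beta_h$ has a finite limit. Here $c>0$ is arbitrary, and $u|_D$ lies outside a finite-dimensional space.*

Part (a) includes collocation at midpoints. Part (c) includes the dimensionally natural weight $\beta_h=h^2$.

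**Remark.** The proofs of (4) and of Theorem 4 use only variations of the coefficients inside $D$. These conclusions therefore persist if $\gamma_C,\gamma_B,\gamma_J$ depend on $h$, or if labeled data are added outside $D$. They also apply to $-\varepsilon\Delta u+cu=f$ for fixed $\varepsilon$, with $c$ replaced by $c/\varepsilon$. An estimate uniform in $\varepsilon$ cannot have a higher order than that of Corollary 1.

## 5 Examples

The following instances are exact and involve no numerical computation.

**Example 1 (an inclusion).** Let $\Omega_1$ be a rectangle inside a rectangle $\Omega$. Set $u=e^{\mu\omega\cdot\mathbf x}$ in $\Omega_1$, with $|\omega|=1$, and $u=0$ elsewhere. This solves (1) with $f=g_B=0$ and the corresponding jump data. Distinct exponentials are linearly independent, so all but finitely many $\omega$ avoid any given finite-dimensional space.

If both rectangles consist of whole periods of $\mathcal P_{\rm rec}$ and $1/h$ is an integer, Theorem 2 applies. Alternatively, start from a fitted square grid and move the vertices near $\overline D$ as in $\mathcal P_\delta$. The mesh stays regular, and Theorem 4(b,c) applies.

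**Example 2 (a constant source).** Consider $-\Delta u+u=1$ on $\{|x|+|y|<1\}$ with zero boundary values, meshed by equal diagonal squares. If $u_{xxyy}$ vanished on a disc, Lemma 2 below and analyticity would make $u$ the restriction of a smooth function on $\mathbb R^2$. At a corner we would then have $u=\Delta u=0$, contradicting the equation. By Theorem 4(a), the minimizers with the standard basis stay a positive $L^2$ distance from $u$.

## 6 Conclusion

In two dimensions, minimizing the jump loss with fixed weights can cost a full order of accuracy for any fixed set of exponentials. In the setting of Corollary 1, five exponentials are necessary and sufficient for convergence on all regular quadrilateral meshes, and seven for second order. These results do not concern the one-dimensional method of Du et al.

We leave open directions that vary between cells, the $L^2$ order and mesh-dependent flux weights for $m\ge5$, and the sharpness of $p-\frac12$ in Theorem 3.

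## Appendix: Additional Theoretical Results

### A.1 Local structure of the exponential spaces

Write $z=x+iy$, $T_1=\operatorname{Re}z^{p+1}$ and $T_2=\operatorname{Im}z^{p+1}$. Let $\mathcal H_p$ be the space of real harmonic polynomials of degree at most $p$. With $\varrho^2=\Pi$, define

$$
Y=\begin{cases}\mathcal H_p,&m=2p+1,\\ \mathcal H_p\oplus\mathbb R\operatorname{Im}(\bar\varrho z^{p+1}),&m=2p+2.\end{cases}
$$

This space is translation invariant. The centre $\mathbf x_K$ of a cell is the mean of its vertices, and $\xi=(\mathbf x-\mathbf x_K)/h$.

**Lemma 1.** *There is an isomorphism $\Lambda_h:Y\to V$ with $(\Lambda_h\varphi)(\mathbf x_K)=\varphi(0)$ and*

$$
\Lambda_h\varphi=\varphi(\xi)+\mu h\,\varphi^\sharp(\xi)+O(h^2),\qquad
\Lambda_h1=1+\mu^2h^2\kappa(\xi)+O(h^3).\tag{5}
$$

*The polynomials $\varphi^\sharp$ and $\kappa$ do not depend on $\mu$ or $h$. The expansions may be differentiated in $\xi$ on bounded sets.*

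*Proof.* First take $\mu=1$ and centre $0$. In polar coordinates, a real combination $v=\sum_s a_se^{\omega_s\cdot\mathbf x}$ has the Bessel expansion

$$
v=v_0I_0(r)+2\sum_{j\ge1}I_j(r)\operatorname{Re}(\bar v_je^{ij\theta}),\qquad v_j=\sum_sa_s\omega_s^j,
$$

where $I_j(r)=(r/2)^j(1+O(r^2))/j!$. By the Vandermonde determinant, any $m$ consecutive moments $v_j$ are coordinates for complex $(a_s)$. Taking real parts of the $a_s$, we can prescribe $v_j$ for $|j|\le p$, subject to $v_{-j}=\bar v_j$.

Hence each homogeneous $\varphi\in\mathcal H_p$ is the leading Taylor term of some $\Lambda\varphi\in V$. We can also arrange $\Lambda1=1+O(r^2)$.

If $m=2p+2$, there is a nonzero real $v$ with $v_j=0$ for $|j|\le p$, and then $v_{p+1}\neq0$. The identity $\sum_sa_s\omega_s^{-p-1}\prod_t(\omega_s-\omega_t)=0$ gives $v_{p+1}+\Pi\bar v_{p+1}=0$. So $v_{p+1}\in i\varrho\mathbb R$, and the leading term of $v$ is a nonzero multiple of $\operatorname{Im}(\bar\varrho z^{p+1})$.

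This defines $\Lambda$ on a homogeneous basis of $Y$. For a basis element of degree $j$, put $\Lambda_h\varphi=(\mu h)^{-j}(\Lambda\varphi)(\mu h\xi)$. Taylor expansion gives (5). ∎

Let $r=\lfloor m/2\rfloor$, the largest degree in $Y$. For $w=\Lambda_h\varphi$, small $h$ and fixed $j$, the construction and the equivalence of norms on $Y$ give

$$
\|w\|_{L^2(K)}\asymp h|\varphi|,\qquad \|w\|_{H^1(K)}\asymp h|\varphi(0)|+|\varphi-\varphi(0)|,\tag{6}
$$

$$
\|w\|_{C^1(K)}\le Ch^{-1}\|w\|_{H^1(K)},\qquad \|w\|_{C^j(K)}\le Ch^{-r}\|w\|_{H^1(K)}.\tag{7}
$$

The lowest nonzero Taylor term of a solution of $\Delta u=\mu^2u$ is harmonic. Removing these terms one at a time defines $P_hu|_K\in\Lambda_h\mathcal H_p$ with the same Taylor polynomial of degree $p$ as $u$ at $\mathbf x_K$. Its derivatives of any fixed order are bounded by $CU$. In $C^1$ with respect to $\xi$,

$$
u-P_hu=h^{p+1}\sum_{l=1}^2\tau_l(\mathbf x_K)T_l(\xi)+O(h^{p+2}).\tag{8}
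$$

Here $(p+1)!\,\tau_1=\partial_x^{p+1}u+\cdots$ and $(p+1)!\,\tau_2=\partial_x^p\partial_yu+\cdots$. The omitted terms are derivatives of $u$ of order at most $p$, with coefficients constant on each subdomain. On $D$, (8) needs no smoothness assumption, since $u$ is analytic in $\Omega_1$.

**Lemma 2.** *Let $Q$ be a polynomial with $Q(\mu\omega)\ne0$ for some unit vector $\omega$. This holds, in particular, if its principal part is nonzero at $(1,i)$. Then the solutions of $\Delta u=\mu^2u$ and $Q(\nabla)u=0$ on $D$ form a finite-dimensional space of exponential polynomials.*

*Proof.* On complex solutions of $\Delta u=\mu^2u$, the operator $S=(\partial_x+i\partial_y)/\mu$ has inverse $(\partial_x-i\partial_y)/\mu$. So $Q(\nabla)$ acts as a Laurent polynomial in $S$, whose value at $\omega$ is $Q(\mu\omega)$. If $Q_d$ is the principal part, of degree $d$, the coefficient of $S^{-d}$ is $(\mu/2)^dQ_d(1,i)$. Under either hypothesis the Laurent polynomial is nonzero.

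At a fixed point, the sequence $(S^ju)_{j\in\mathbb Z}$ therefore satisfies a nontrivial linear recurrence. This sequence determines the analytic function $u$, so the space has finite dimension. It is invariant under differentiation, so it consists of exponential polynomials. ∎

### A.2 Proof of Theorem 1

By (8), $\|u-P_hu\|_1^*\le Ch^pU$. Each of the $O(h^{-2})$ residuals of $P_hu$ in (2) is $O(h^pU)$, so $\mathcal L(u_h)\le Ch^{2p-2}U^2$. It remains to prove (3).

Put $e=v-u$ and $w=v-P_hu$. Since $p\le r\le p+1$, (7) and (8) give

$$
\begin{aligned}
h\|e\|_{C^1(K)}&\le C\big(\|w\|_{H^1(K)}+h^{p+1}U\big),\\
h^{r+1}\|e\|_{C^{r+2}(K)}&\le C\big(h\|w\|_{H^1(K)}+h^{p+1}U\big).
\end{aligned}
$$

Let $d_E=\sup_E(|[e]|+|[\partial_\nu e]|)$ on an interior or interface edge $E$, and $d_E=\sup_E|e|$ on a boundary edge. Lagrange interpolation at $r+1\le n$ nodes and the second inequality yield

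$$
\Big(\sum_Ed_E^2\Big)^{1/2}\le C\big(\sqrt{\mathcal L(v)}+h\|w\|_1^*+h^pU\big).
$$

Because $\Delta e=ce$ on each cell, Green's formula gives

$$
\sum_K\int_K(|\nabla e|^2+ce^2)=\sum_K\int_{\partial K}e\,\partial_\nu e
\le C\sum_K\sum_{E\subset\partial K}d_E\,h\|e\|_{C^1(K)} .
$$

Hence

$$
(\|e\|_1^*)^2\le C\big(\sqrt{\mathcal L(v)}+h\|w\|_1^*+h^pU\big)\big(\|w\|_1^*+h^pU\big).
$$

Insert $\|w\|_1^*\le\|e\|_1^*+Ch^pU$. For small $h$, Young's inequality gives (3). ∎

Taking $u=0$ in (3) also gives the stability estimate

$$
\|w\|_1^*\le C\|w\|_{\mathcal L}\qquad(w\in V_h).\tag{9}
$$

### A.3 Limit of the normal equations on a periodic mesh

Let $\mathcal P$ have period lattice $\mathbb L$. Choose one cell from each translation class, and give its translate by $\mathbf q=(q_1,q_2)\in\mathbb L$ the label $\mathbf q$. Let $\mathcal Y$ be the space of periodic functions that lie in $Y$ on each cell. We regard $T_1$, $T_2$ and $\kappa$ as periodic piecewise polynomials by centring them in each cell.

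For a periodic piecewise polynomial $\varphi$, let $A\varphi$ and $B\varphi$ be the vectors of the jumps $[\varphi]$ and $[\partial_\nu\varphi]$ at the nodes of one period. We use the Euclidean inner product on these vectors. Let $\sigma_l$ be the component of $BT_l$ orthogonal to $B\mathcal Y$. For $\varphi\in\mathcal Y$ with $B\varphi=0$, define

$$
B_j\varphi=[q_j]\,\partial_\nu\varphi,\qquad G_{jl}(\varphi)=\langle B_j\varphi,\sigma_l\rangle\qquad(j,l=1,2).
$$

Replacing labels by cell centres changes $B_j\varphi$ by $B((\mathbf x_K-\mathbf q)_j\varphi)\in B\mathcal Y$. So we may compute $G$ with centres.

**Coordinates.** Decompose $\mathcal Y=\mathbb R1\oplus\mathcal C\oplus\mathcal N\oplus\mathcal Y_2$ as follows.

- $\mathcal C$ consists of the cellwise constants whose values sum to zero over a period.
- $\mathcal N$ consists of the elements of $\mathcal Y\cap\ker B$ that vanish at all centres.
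- $\mathcal Y_2$ is a complement of $\mathcal N$ among the elements that vanish at all centres.

Put $\mathcal Y_1=\mathcal C\oplus\mathcal N$. On the cells with label $\mathbf q$, write a trial function as

$$
v=\Lambda_h\big(\chi_0(h\mathbf q)+h\chi_1(h\mathbf q)+h^2\chi_2(h\mathbf q)\big),
$$

where $\chi_0,\chi_1,\chi_2$ take values in $\mathbb R,\mathcal Y_1,\mathcal Y_2$. Thus $\chi_0$ is the mean of the centre values over a period. The map $J_h:\chi\mapsto h^{-1}([v],[\partial_\nu v])$ is a matrix of constant-coefficient difference operators on $h\mathbb L$, with stencils of diameter $O(h)$.

**Passing to the limit.** For such operators and a constant-coefficient differential operator $M$, write $M_h\to M$ if, for some $s$,

$$
\|(M_h-M)\phi\|_{C^0}\le o(1)\|\phi\|_{C^s}\qquad\text{for all test functions }\phi .
$$

Sums, products and adjoints preserve this convergence. Suppose that $M_h\to M$ and that lattice functions $\chi_h$ tend to a smooth $\chi$ locally in the norm $(h^2\sum|\cdot|^2)^{1/2}$. Summation by parts against a test function then shows that $M_h\chi_h\to M\chi$ weakly.

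By (5) and $B\chi_1=0$, we have $J_h\to J$, where

$$
J\chi=\Big(\sum_j[q_j]\partial_j\chi_0+A\chi_1,\ \ \mu^2\chi_0B\kappa+\sum_jB_j\partial_j\chi_1+\mu B\chi_1^\sharp+B\chi_2\Big).\tag{10}
$$

Inside $D$ the loss equals $\gamma_Ch^2\sum|J_h\chi|^2$. So the coordinates of $u_h$ satisfy $J_h^*J_h\chi=0$ on each compact subset of $D$, for small $h$.

**Lemma 3.** *Let the meshes follow $\mathcal P$.*

*(i) If $u_h\to u$ in $L^2(D)$ along a sequence, then $\det(J^*J)\,u=0$ on $D$.*

*(ii) Suppose that for some $\varphi\in\mathcal Y\cap\ker B$ the matrix $G(\varphi)$ has rank one or has $G_{12}+G_{21}\ne0$. Then (4) holds whenever $u|_D$ lies outside a finite-dimensional space.*

*Proof.* (i) The entries of $J_h^*J_h$ commute. Multiplying by the adjugate gives $\det(J_h^*J_h)\chi_0=0$. Applying (6) to $u_h-P_hu$ shows that $\chi_0\to u$, and we pass to the limit.

(ii) Suppose that (4) fails. Along a sequence, $w=h^{1-p}(u_h-P_hu)$ then tends to zero in the broken $H^1$ norm on $D$. Let $\chi$ now denote the coordinates of $w$.

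Split $\chi$ into $\chi'$, the components in $\mathbb R\oplus\mathcal N$, and $\chi''$, those in $\mathcal C\oplus\mathcal Y_2$. By (6), $\chi'\to0$. By (8) and the stationarity of $u_h$,

$$
J_h^*J_h\chi=J_h^*F_h,\qquad F_h\to F=(0,\ \tau_1BT_1+\tau_2BT_2)
$$

locally uniformly.

We have no bound on $\chi''$, so we eliminate it. Write $J_h=(J_{h,1},J_{h,2})$ according to the splitting, and put $M_{ab}=J_{h,a}^*J_{h,b}$. Then

$$
\big((\det M_{22})M_{11}-M_{12}(\operatorname{adj}M_{22})M_{21}\big)\chi'
=\big((\det M_{22})J_{h,1}^*-M_{12}(\operatorname{adj}M_{22})J_{h,2}^*\big)F_h .
$$

The left side tends weakly to zero. By (10), the limit $J_2$ is a constant injective matrix with range $A\mathcal C\times B\mathcal Y$. Therefore

$$
0=J_1^*\big(I-J_2(J_2^*J_2)^{-1}J_2^*\big)F=J_1^*(0,\ \tau_1\sigma_1+\tau_2\sigma_2).
$$

Subtracting the centre values of $\varphi$ does not change $G$, so assume $\varphi\in\mathcal N$. Pairing the last identity with $\varphi$ gives

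$$
\sum_{j,l}G_{jl}\,\partial_j\tau_l-\mu\sum_l\langle B\varphi^\sharp,\sigma_l\rangle\tau_l=0 .
$$

This is a constant-coefficient equation for $u$. Its part of order $p+2$, evaluated at $(1,i)$, is

$$
\frac{G_{11}-G_{22}+i(G_{12}+G_{21})}{(p+1)!}.
$$

If this vanishes, then $G_{12}+G_{21}=0$ and $\det G=G_{11}^2+G_{12}^2$, so $G$ is zero or invertible. Under either hypothesis it is therefore nonzero, and Lemma 2 applies. ∎

### A.4 Proof of Theorem 2

We verify the hypothesis of Lemma 3(ii). For $p\ge2$, let $\pi(t)$ be the monic polynomial of degree $p-1$ that is orthogonal on the nodes to all lower degrees. Its discrete norm $\|\pi\|$ is positive, and it has the parity of $p-1$.

**Case 1: $m\equiv2\pmod4$.** Here $p$ is even. Take the unit square grid, with one cell per period. Elements of $B\mathcal H_p$ have degree at most $p-2$ along each edge.

For odd $j\ge3$, $B\operatorname{Re}z^j$ vanishes on the vertical edge. On the horizontal edge it equals $2j\operatorname{Im}(x+i/2)^{j-1}$, an odd polynomial of degree exactly $j-2$. So the component of $BT_1$ orthogonal to $B\mathcal H_p$ is a nonzero multiple of $\pi_{\rm hor}$, the vector equal to $\pi$ on the horizontal edge and zero on the vertical one. Exchanging $x$ and $y$ gives the same statement for $BT_2$ and $\pi_{\rm ver}$.

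The extra element of $Y$ removes one direction from the span of these two vectors. Hence $\sigma_l=\theta_l\sigma$, where $(\theta_1,\theta_2)\ne0$ and $\sigma$ is a nonzero combination of $\pi_{\rm hor}$ and $\pi_{\rm ver}$.

The polynomial $\varphi=\operatorname{Im}z^p$ is odd in both variables, so $B\varphi=0$. The vector $B_1\varphi$ is supported on the vertical edge and $B_2\varphi$ on the horizontal edge. Each has degree exactly $p-1$ there. So $\langle B_1\varphi,\sigma\rangle$ and $\langle B_2\varphi,\sigma\rangle$ are not both zero, and $G$ has rank one.

**Case 2: $m$ is odd, or $4\mid m$ and $\Pi=1$.** Here $Y=\mathcal H_p$, or $p$ is odd and $Y=\mathcal H_p\oplus\mathbb RT_2$. Fix any $\ell_1\ne\ell_2$ and put $\bar\ell=(\ell_1+\ell_2)/2$. A period consists of two cells in the row $|y|<k/2$. We show that $G_{12}+G_{21}\ne0$ for a suitable $\varphi$ and all but finitely many $k$.

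*Step 1: parity in $y$.* Write $\partial=d/dx$, acting cell by cell. A piecewise harmonic polynomial has the form

$$
\cos(y\partial)a+\frac{\sin(y\partial)}{\partial}\,b,
$$

where $a(x)$ and $b(x)$ are piecewise polynomials and the power series terminate. The flux jumps of the two terms are as follows.

| Term | Horizontal edges | Vertical edges |
|---|---|---|
| Even, given by $a$ | $2\partial\sin(k\partial/2)a$ | $[\cos(y\partial)a']$ |
| Odd, given by $b$ | $0$ | $[\sin(y\partial)b]$ |

The two kinds of jump vector are orthogonal because the nodes are symmetric. So $\sigma_1$ is the shortest jump vector of an even term with $a$ monic of degree $p+1$. Likewise, $\sigma_2$ comes from an odd term.

Call a periodic $b$ *admissible* if all its derivatives of odd order are continuous. There is an admissible $b$ of degree $s\ge1$ with leading coefficients $r_1,r_2$ in the two columns provided that

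$$
r_1=r_2\quad(s\text{ odd}),\qquad \ell_1r_1+\ell_2r_2=0\quad(s\text{ even}).\tag{11}
$$

To construct it, integrate downwards from $b^{(s)}$. For even $j$, let $b^{(j)}$ be a cellwise primitive of $b^{(j+1)}$ with zero mean over the period. For odd $j$, let it be a continuous periodic primitive.

Let $\varphi$ be the odd term given by an admissible $b$ of degree at most $p-1$. Then $\varphi\in\mathcal Y\cap\ker B$, and

$$
G_{21}=k\langle\cos(k\partial/2)b,\sigma_1\rangle_{\rm hor},\qquad
G_{12}=\bar\ell\,\langle\sin(y\partial)b,\sigma_2\rangle_{\rm ver}.\tag{12}
$$

The subscripts indicate the edges over whose nodes we sum.

*Step 2: the size of $G_{12}$.* If $p$ is odd, (11) with $s=p$ gives an element of $T_2+\mathcal Y$ without flux jumps, so $\sigma_2=0$.

If $p$ is even, the same integration, started from any choice of the derivative of order $p-1$, makes the odd derivatives of order at most $p-3$ continuous. The resulting element of $T_2+\mathcal Y$ has flux jumps that are multiples of $y^{p-1}$. So $\sigma_2=O(k^{p-1})$.

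In both cases, for fixed $b$ in (12),

$$
G_{12}=O(k^p)\qquad(k\to0).\tag{13}
$$

*Step 3: $p=1$ and $p=2$.* If $p=1$, then $\sigma_1=2k$ on the horizontal edges. The choice $b=1$ gives $G_{12}+G_{21}=4nk^2\ne0$.

If $p=2$, the vertical jumps of $T_1$ are constants with sum zero, and cellwise multiples of $x-x_K$ remove them. What remains is $\sigma_1=6k(x-x_K)$ on the horizontal edges. Also $\sigma_2=BT_2=-6\bar\ell y$ on the vertical edges. The table shows that both vectors are orthogonal to $B\mathcal Y$. The choice $b=x-x_K$ gives

$$
G_{12}+G_{21}=6k^2(\ell_1^2+\ell_2^2-2\bar\ell^2)\sum_st_s^2=3k^2(\ell_1-\ell_2)^2\sum_st_s^2\neq0 .
$$

*Step 4: $p\ge3$.* For an even term, the squared length of the jump vector divided by $k^2$ is

$$
\|a''+O(k^2)\|_{\rm hor}^2+k^{-2}\|[a']+O(k^2)\|^2_{\rm ver},\tag{14}
$$

where the remainders are linear in $a''$. Since $n\ge p$, $\|\cdot\|_{\rm hor}$ is a norm on piecewise polynomials of degree at most $p-1$. Among those with leading term $p(p+1)x^{p-1}$ in both columns and zero integral over the period, let $s_0$ be the unique one of least norm.

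Choosing $a''=s_0$ with $a'$ continuous makes (14) equal to $\|s_0\|_{\rm hor}^2+O(k^2)$. So the minimizers of (14) have bounded $a''$ and $\int a''=-\sum[a']=O(k)$. Every limit of $a''$ as $k\to0$ thus satisfies the constraints and has norm at most that of $s_0$. It must equal $s_0$. By (12) and (13),

$$
k^{-2}(G_{12}+G_{21})\to\langle b,s_0\rangle_{\rm hor}.\tag{15}
$$

There is a Lagrange multiplier $\lambda$ such that $\langle g,s_0\rangle_{\rm hor}=\lambda\int g$ for all piecewise polynomials $g$ of degree at most $p-2$. If $\lambda\ne0$, the choice $b=1$ makes the limit in (15) nonzero.

If $\lambda=0$, then $s_0=p(p+1)\ell_i^{p-1}\pi((x-x_K)/\ell_i)$ in column $i$. For $b$ of degree $p-1$ this gives

$$
\langle b,s_0\rangle_{\rm hor}=p(p+1)\|\pi\|^2\big(r_1\ell_1^{2p-2}+r_2\ell_2^{2p-2}\big).
$$

By (11), we may take $r_1=r_2=1$ for even $p$, and $r_1=1/\ell_1$, $r_2=-1/\ell_2$ for odd $p$. The limit is nonzero in both cases, since $\ell_1\ne\ell_2$.

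The matrix of $B$ and the vectors $BT_l$ and $B_j\varphi$ are polynomial in $k$. So $G_{12}+G_{21}$ is rational in $k$, away from the finitely many values at which the rank of $B$ drops. By (15) it is not identically zero. This completes Case 2 and proves (4).

**Near minimizers.** If $U<\infty$, then (4) and Theorem 1 give $\|u_h-u\|_1^*\asymp\sqrt{\mathcal L(u_h)}\asymp h^{p-1}$. By orthogonality, $\|v-u_h\|_{\mathcal L}^2=\mathcal L(v)-\mathcal L(u_h)$. So (9) gives $\|v-u_h\|_1^*\le C\sqrt\eta\,h^{p-1}U$, and the last assertion follows for small $\eta$. ∎

### A.5 Proof of Theorem 3

Here $p$ is odd and $\varrho$ is not real, so $Y\oplus\mathbb RT_2=\mathcal H_{p+1}$. On each rescaled rectangle, centred at the origin, choose

$$
N_K\in T_2+\operatorname{span}\{\operatorname{Im}z^j:j=2,4,\dots,p-1\}
$$

so that $\partial_x^{j-1}\partial_yN_K$ vanishes at the vertices for these $j$. These derivatives are even in both variables, so one vertex suffices. The conditions form a triangular system with diagonal entries $j!$.

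On a horizontal edge, $\partial_yN_K$ is an odd polynomial of degree $p$ with leading coefficient $p+1$. Its odd derivatives of order at most $p-2$ vanish at the endpoints. It is therefore determined by the length of the edge. The same reasoning applies on vertical edges, since $\partial_y^{j-1}\partial_x=\pm\partial_x^{j-1}\partial_y$ on harmonic functions for even $j$. Thus the $N_K$ have no flux jumps.

By (5) and (8), there is $v\in V_h$ with

$$
u-v=h^{p+1}\tau(\mathbf x_K)N_K(\xi)+O(h^{p+2}U),
$$

where $\tau$ is a fixed combination of $\tau_1$ and $\tau_2$. The function $\tau$ is Lipschitz on each subdomain. So all residuals of $v$ are $O(h^{p+1}U)$, except for the $O(h^{-1})$ flux residuals on $\Gamma$, which are $O(h^pU)$. Hence $\mathcal L(u_h)\le Ch^{2p-1}U^2$, and $\mathcal L(u_h)\le Ch^{2p}U^2$ if $\Gamma$ is empty. Now apply (3).

For the standard basis, the leading flux residual on an edge of $\Gamma$ is odd about the midpoint. Normal derivatives of trial functions are constant along axis-parallel edges, so they are orthogonal to it. Therefore

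$$
\|u_h-v\|_{\mathcal L}^2=\langle u-v,u_h-v\rangle_{\mathcal L}\le ChU\|u_h-v\|_{\mathcal L},
$$

and (9) gives $\|u_h-u\|_1^*\le ChU$. ∎

### A.6 Proof of Theorem 4

Suppose that $u_h\to u$ in $L^2(D)$ along a sequence.

**(a)** Use coordinates $(x_1,x_2)$ aligned with the squares, and put $\lambda^2=c/2$. Then $V$ is the tensor product of two copies of the space spanned by $\cosh\lambda s$ and $\lambda^{-1}\sinh\lambda s$. Let $a_{00},a_{10},a_{01},a_{11}$ be the coefficients in this product basis, centred in each cell.

In one variable, let $j_h(a,b)$ be $h^{-1}$ times the jumps of the value and the derivative of $a\cosh\lambda s+b\lambda^{-1}\sinh\lambda s$. Then $j_h(a,b)\to(a'-b,\ b'-\lambda^2a)$, so

$$
j_h^*j_h\to\begin{pmatrix}\lambda^4-\partial^2&(1-\lambda^2)\partial\\-(1-\lambda^2)\partial&1-\partial^2\end{pmatrix}.
$$

This matrix has determinant $(\partial^2-\lambda^2)^2$. By the symmetry of the nodes, the loss inside $D$ is a positive multiple of

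$$
\sum\Big(|j_h^{(1)}(a_{00},a_{10})|^2+|j_h^{(2)}(a_{00},a_{01})|^2+\epsilon_h|j_h^{(1)}(a_{01},a_{11})|^2+\epsilon_h|j_h^{(2)}(a_{10},a_{11})|^2\Big).
$$

The superscript gives the direction, and

$$
\epsilon_h=\frac{\sum_s\sinh^2(\lambda ht_s)}{\lambda^2\sum_s\cosh^2(\lambda ht_s)}\to0 .
$$

In the limit, the normal equations for $a_{00},a_{10},a_{01}$ do not contain $a_{11}$. Their determinant is

$$
Q=(1-\partial_2^2)(\partial_1^2-\lambda^2)^2+(1-\partial_1^2)(\partial_2^2-\lambda^2)^2 .
$$

If $n=1$, then $\epsilon_h=0$, and the argument of Lemma 3(i) gives $Qu=0$. If $n\ge2$, divide the equation for $a_{11}$ by $\epsilon_h>0$. The limit system is block triangular with last diagonal entry $2-\Delta$, so $(2-\Delta)Qu=0$.

On solutions of $\Delta u=cu$,

$$
\partial_1^2-\lambda^2=-(\partial_2^2-\lambda^2)=\tfrac12(\partial_1^2-\partial_2^2)=\pm\partial_x\partial_y .
$$

So in both cases $(2-c)^2u_{xxyy}=0$ on $D$, a contradiction.

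**(b)** Here $Y=\operatorname{span}\{1,x,y,x^2-y^2\}$. In Lemma 1 we may take

$$
\Lambda1=\tfrac12(\cosh x+\cosh y),\quad \Lambda x=\sinh x,\quad \Lambda y=\sinh y,\quad \Lambda(x^2-y^2)=2(\cosh x-\cosh y).
$$

Then $\varphi^\sharp=0$ and $\kappa=|\xi|^2/4$. We first claim that on $\mathcal P_\delta$, with lattice $2\mathbb Z^2$,

$$
BT_2\notin B\mathcal Y,\qquad A\text{ is injective on }\mathcal Y_1.\tag{16}
$$

Let $\varphi\in\mathbb RT_2+\mathcal Y$ and $B\varphi=0$. The flux jumps are affine along edges and $n\ge2$, so they vanish identically. The Hessians on adjacent cells differ by $\alpha\operatorname{diag}(1,-1)$ for some $\alpha$. Differentiating the flux jump along the unit tangent $(t_x,t_y)$ gives $\alpha t_xt_y=0$. No edge of $\mathcal P_\delta$ is axis-parallel, so all cells have the same Hessian $H$.

Write $\nabla\varphi=H\mathbf x+\mathbf g_K$. The edges between consecutive cells of row $j$ have the common normal $\nu_j=(1,2(-1)^j\delta)$. So $\nu_j\cdot\mathbf g_K$ is constant along that row. Periodicity gives $\mathbf g_{K+(2,0)}=\mathbf g_K-2He_1$, and hence $\nu_j\cdot He_1=0$. Using both parities of $j$, we get $He_1=0$. Since $H$ is symmetric and traceless, $H=0$.

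This proves the first part of (16), and shows that elements of $\mathcal Y_1$ are cellwise affine. If such an element also has no value jumps, it is affine on the whole plane. Being periodic, it is constant, and hence zero. This proves the second part.

Next let $\psi_j\in\mathcal Y_1$ equal $(\mathbf x-\mathbf q)_j$ on the cells with label $\mathbf q$, up to one additive constant. Then $A\psi_j=-[q_j]$. In (10), substitute

$$
\chi_1\mapsto\chi_1+\sum_j\psi_j\partial_j\chi_0.\tag{17}
$$

This does not change $\det(J^*J)$. The column of $\chi_0$ becomes $(0,\ \mu^2B\kappa+\sum_{j,l}B_j\psi_l\,\partial_j\partial_l)$.

Evaluate the symbol at $\nabla=\pm\mu\omega$ with $\omega=(1,1)/\sqrt2$. For both signs this column is $\mu^2(0,\mathbf d)$, where, modulo $B\mathcal Y$,

$$
\mathbf d\equiv B\kappa+[\omega\cdot\mathbf x_K](\omega\cdot\nu)=B\big(\tfrac14|\xi|^2-\tfrac12(\omega\cdot\xi)^2\big)=-\tfrac14BT_2 .
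$$

As $\mu\to0$, the other columns tend to $(A\chi_1,0)$ and $(0,B\chi_2)$. By (16), these columns and $(0,\mathbf d)$ are linearly independent. Hence $\mu^{-4}\det\big(J(-\mu\omega)^TJ(\mu\omega)\big)$ tends to a positive Gram determinant.

The determinant is a polynomial in $\mu$, so it is nonzero for all but finitely many $\mu$. For these $\mu$, Lemma 3(i) and Lemma 2 confine $u|_D$ to a finite-dimensional space.

**(c)** The flux rows of $J_h$ are now multiplied by $\sqrt{\beta_h}$. Make the substitution (17) with difference quotients of step $2h$. Then divide the columns of $\chi_0$ and $\chi_2$ by $\sqrt{\beta_h}$, and call the result $\widetilde J_h$. These operations multiply the determinant of the normal equations by a nonzero number. So $\det(\widetilde J_h^*\widetilde J_h)\chi_0=0$ for the original coordinate $\chi_0$ of $u_h$.

Let $\theta=\lim h/\sqrt{\beta_h}$. The columns of $\chi_1$ and $\chi_2$ tend to $(A\chi_1,0)$ and $(\theta A\chi_2,B\chi_2)$. The flux part of the column of $\chi_0$ has the same limit as in (b).

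The value part of that column is $h/\sqrt{\beta_h}$ times a sum of three terms:

- $h^{-2}$ times a fixed stencil that annihilates affine functions;
- $\mu^2A\kappa$;
- a remainder that tends to zero.

It therefore converges to an operator with terms of orders two and zero only.

Thus $\widetilde J_h\to\widetilde J$ with $\widetilde J(-\mu\omega)=\widetilde J(\mu\omega)$. The columns of this matrix are linearly independent for every $\mu>0$. Indeed, $\mathbf d\notin B\mathcal Y$, $B$ is injective on $\mathcal Y_2$, and $A$ is injective on $\mathcal Y_1$. So the symbol of $\det(\widetilde J^*\widetilde J)$ is positive at $\mu\omega$. The argument of Lemma 3(i), followed by Lemma 2, again confines $u|_D$ to a finite-dimensional space. ∎
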